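# Data-driven Synchronization of Generic Network Systems: Rank Tests and Near-Shortest Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical linear systems of order $n$ are to be synchronized by a common static gain, computed from noiseless input-state data of one of them. For networks with positive real disagreement eigenvalues, Li and Camlibel characterized the data that allow this through a family of coupled right inverses. We admit complex nonzero eigenvalues and assume that at least two are distinct. We show that informative data must determine the state matrix $A$ and reveal at least $d$ independent directions of actuation, where $d$ depends only on the characteristic polynomial of $A$ and the network spectrum. For data in general position these conditions are also sufficient, provided that $A$ has a real eigenvalue or that $d+2$ directions are revealed. The proof rests on a pole assignment theorem for $A+\lambda BK$, whose only generic exception occurs when $A$ has no real eigenvalue and $\operatorname{rank}B\equiv2\pmod 4$. Finally, we give one fixed input that, for almost every synchronizable system with $A$ not Schur, yields informative data within $n+d+1$ samples, and within $n+d$ if $A$ has a real eigenvalue. No experiment shorter than $n+d$ is informative.

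## 1. Introduction

Whether a common static gain can synchronize a network depends on both the instability of the systems and the spectrum of the interconnection. For single-input systems without stable modes on undirected graphs, You and Xie (2011) expressed this trade-off exactly through the product of the unstable eigenvalues. Hengster-Movric et al. (2013) gave Riccati designs for directed graphs. These results require a model.

The informativity framework of van Waarde et al. (2020) asks instead for a controller that works for every model explaining the data. It also raises the question of how long an experiment must be. A controllable system with $n$ states and $m$ inputs can be identified from $n+m$ samples (van Waarde, 2022). Short experiments for stabilization are studied by Shakouri et al. (2025) and Peregudin and Dinh (2026).

For homogeneous networks, Chang et al. (2024) gave sufficient data-based conditions for consensus, assuming in the noiseless case that the data identify the system. The closest work to ours is Li and Camlibel (2025), whose Theorem 6 is necessary and sufficient. It asks for one stabilizing right inverse of the state data per network eigenvalue, subject to coupling constraints. It leaves open when such right inverses exist and how many samples they require.

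We answer both questions for generic systems, up to a small exceptional case. Throughout, the network has at least two distinct disagreement eigenvalues, which may be complex. Theorem 9 replaces the right inverses by two rank conditions. These are always necessary, and they are sufficient for data in general position if, for instance, the state matrix has a real eigenvalue. For such data only the *number* of revealed directions of actuation matters. Corollary 11 gives closed forms, including one for unknown directed topologies. Theorem 12 determines the shortest informative experiment for almost every system, up to one sample, and exactly if the state matrix has a real eigenvalue.

The main tool is Theorem 4, which decides, for generic real $(A,B)$, whether the bivariate polynomial $\det(zI-A-\lambda BK)$ can be freely assigned. To our knowledge it is new, but its proof borrows two ideas. Linearizing a pole placement map at a degenerate gain goes back to Wang (1996) and Rosenthal et al. (1995). The splitting in Lemma 6 is standard for Lax equations (Adler and van Moerbeke, 1980). For invertible $B$, the theorem concerns determinantal representations of plane curves, which are classical over $\mathbb C$ (Vinnikov, 1989). In that special case the obstruction modulo 4 follows from Adams et al. (1965).

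Section 2 contains the model-based results and Section 3 the data-driven ones. Examples follow in Section 4 and conclusions in Section 5.

### Notation

Matrices are real unless stated otherwise. We write $e_j$ for a unit vector, $\mathbb 1$ for the vector of ones, and $\dagger$ for the Moore–Penrose inverse. A matrix or polynomial is *Schur* if its eigenvalues or roots have modulus below one. If $A$ has eigenvalues $\zeta_1,\dots,\zeta_n$, then $\rho(A)=\max_i|\zeta_i|$ and $M(A)=\prod_i\max\{1,|\zeta_i|\}$. "Almost every" refers to Lebesgue measure.

## 2. Synchronization for network systems

Let $p$ systems with states in $\mathbb R^n$ and inputs in $\mathbb R^m$ be coupled by
$$
x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad u_i(k)=K\sum_{j=1}^p c_{ij}x_j(k),
$$
where $C=(c_{ij})$ has $\mathbb 1$ as an eigenvector. The network is *synchronized* if all differences $x_i(k)-x_j(k)$ tend to zero from every initial state.

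Let $\bar C$ be the map induced by $C$ on $\mathbb R^p/\operatorname{span}\{\mathbb 1\}$. Its eigenvalues are the *disagreement eigenvalues*. Modulo synchronous states, the network evolves under $I\otimes A+\bar C\otimes BK$. Triangularizing $\bar C$ gives the familiar criterion that the network is synchronized exactly when
$$
A+\lambda BK\ \text{ is Schur for all }\lambda\in\Lambda, \tag{1}
$$
where $\Lambda$ is the spectrum of $\bar C$. If the topology is unknown, we let $\Lambda$ be a region known to contain that spectrum.

**Assumption 1.** The set $\Lambda\subseteq\mathbb C\setminus\{0\}$ is closed under conjugation and has at least two elements.

This assumption is in force throughout. With one element, (1) is ordinary stabilization. We call $(A,B)$ *synchronizable* if some $K$ satisfies (1).

Let $a(z)=\det(zI-A)$. For $d\ge0$, let $\mathcal P_d(a)$ be the affine space of real polynomials
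$$
\chi(z,\lambda)=z^n+\sum_{j=1}^n\chi_j(\lambda)z^{n-j},\qquad \deg\chi_j\le\min\{j,d\},\qquad \chi(z,0)=a(z).
$$
For $d\le n$ its dimension is $nd-d(d-1)/2$. If $r=\operatorname{rank}B$, then
$$
\chi_K(z,\lambda):=\det(zI-A-\lambda BK)\in\mathcal P_r(a).
$$

**Definition 2.** The *synchronization degree* $d_\Lambda(A)$ is the least $d$ for which some $\chi\in\mathcal P_d(a)$ makes $\chi(\cdot,\lambda)$ Schur for all $\lambda\in\Lambda$. It is $\infty$ if there is no such $d$.

This number depends only on $a$ and $\Lambda$, and
$$
(A,B)\text{ synchronizable}\ \Longrightarrow\ \operatorname{rank}B\ge d_\Lambda(A). \tag{2}
$$
A converse requires realizing a given $\chi$ by a real gain.

**Definition 3.** Let $r=\operatorname{rank}B$. The pair $(A,B)$ is *assignable* if $K\mapsto\chi_K$ is onto $\mathcal P_r(a)$. It is in *general position* if $A$ has distinct eigenvalues and the rows $y_1^\top B,\dots,y_r^\top B$ are independent whenever $y_1,\dots,y_r\in\mathbb C^n$ are left eigenvectors of $A$ for different eigenvalues.

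Both properties depend on $B$ only through $\operatorname{im}B$. If $A$ has distinct eigenvalues and $r\le n$, almost every $B\in\mathbb R^{n\times r}$ gives general position, since this asks that finitely many nonzero polynomials do not vanish.

**Theorem 4.** *Let $A$ have distinct eigenvalues, and let $1\le r\le n$.*

*(a) If $A$ has a real eigenvalue, or if $r\equiv0$ or $1\pmod4$, then every pair $(A,B)$ in general position with $\operatorname{rank}B=r$ is assignable.*

*(b) If $r\equiv3\pmod4$, then $(A,B)$ is assignable for almost every $B\in\mathbb R^{n\times r}$.*

*(c) If $r\equiv2\pmod4$ and $A$ has no real eigenvalue, then no pair $(A,B)$ with $\operatorname{rank}B=r$ is assignable.*

The proof uses a gain that moves no pole for any $\lambda$. Two lemmas provide it.

**Lemma 5.** *Let $a$ be a real monic polynomial with distinct roots and degree $N\ge1$, where $N\not\equiv2\pmod4$. There are $A,F\in\mathbb R^{N\times N}$ with*
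$$
\det(zI-A-\lambda F)=a(z),\qquad \operatorname{rank}F=N-1. \tag{3}
$$
*If $N\ge4$, they can be chosen so that $(w^\top,A)$ is observable, where $w$ spans $\ker F^\top$.*

**Proof.** For $N=1$ take $F=0$. For $N=3$ write $a=(z-\alpha)\big((z-\alpha)(z-\beta)-\tau\big)$ with real $\alpha,\beta,\tau$, and take
$$
A+\lambda F=\begin{bmatrix}\alpha&\lambda&0\\ \lambda+1-\tau&\beta&\lambda+1\\0&\tau-\lambda&\alpha\end{bmatrix}.
$$

Let $N\ge4$. Factor $a=q_1a'q_2$ with real monic quadratics $q_1,q_2$, and let $Q_i$ be the companion matrix of $q_i$ with first row $[0\ \ 1]$.

Suppose first that $N>4$. By induction there are $A',F'$ satisfying (3) for $a'$. Pick a real $\eta\notin\operatorname{im}F'$. Then pick a real $\gamma$ such that $\gamma^\top$ is nonzero on each of the following finitely many lines: $\ker F'$, the eigenspaces of $A'+F'$, and the spans of $(\zeta I-A'-F')^{-1}\eta$ for the roots $\zeta$ of $q_2$. Put
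$$
A=\begin{bmatrix}Q_1&0&0\\0&A'&0\\0&0&Q_2\end{bmatrix},\quad
F_0=\begin{bmatrix}0&e_2\gamma^\top&0\\0&F'&\eta e_1^\top\\0&0&0\end{bmatrix},\quad
E=\begin{bmatrix}0&0&0\\0&0&0\\e_2e_1^\top&0&0\end{bmatrix},
$$
and $F=F_0+EA-AE$. Since $E^2$, $EAE$, $EF_0$ and $F_0E$ vanish,
$$
A+\lambda F=(I+\lambda E)(A+\lambda F_0)(I+\lambda E)^{-1}.
$$
The middle factor is block triangular, so the characteristic polynomial is $a$. For $x=(x_1,x',x_2)$,
$$
Fx=\big(e_2\gamma^\top x',\ \ F'x'+\eta e_1^\top x_2,\ \ e_2e_2^\top x_1-Q_2e_2e_1^\top x_1\big).
$$
As $e_2$ and $Q_2e_2$ are independent, $Fx=0$ exactly when $x_1=0$, $x'=0$ and $e_1^\top x_2=0$. Thus (3) holds, and $w=(e_1,0,0)$.

We claim that $(w^\top,A+F)$ is observable. Suppose that $(A+F)x=\zeta x$, $x\neq0$ and $w^\top x=0$. Then $e_1^\top x_1=0$ and $e_2^\top x_1=w^\top(A+F)x=0$. Hence $x_1=0$, and
$$
\gamma^\top x'=0,\qquad(\zeta I-A'-F')x'=\eta e_1^\top x_2,\qquad Q_2x_2=\zeta x_2 .
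$$
If $x_2=0$, then $x'$ is an eigenvector of $A'+F'$. Otherwise $q_2(\zeta)=0$ and $e_1^\top x_2\ne0$, so $x'$ is a nonzero multiple of $(\zeta I-A'-F')^{-1}\eta$. Both cases contradict the choice of $\gamma$. Replacing $A$ by $A+F$ preserves (3) and gives observability.

For $N=4$, delete the middle block row and column, and let the upper right block of $F_0$ be $e_2e_1^\top$. The same computation gives (3). An unobservable eigenvector of $A+F$ would now satisfy $x_1=0$, $e_1^\top x_2=0$ and $Q_2x_2=\zeta x_2$, which forces $x=0$. $\square$

**Lemma 6.** *If (3) holds and $a$ has distinct roots, then the linear map*
$$
\mathcal L:\ H\in\mathbb R^{N\times N}\mapsto\operatorname{tr}\big(\operatorname{adj}(zI-A-\lambda F)H\big)\in\mathbb R[z,\lambda]
$$
*has rank $N(N+1)/2$.*

**Proof.** Put $L(\lambda)=A+\lambda F$. By the Cayley–Hamilton theorem, $\operatorname{adj}(zI-L)=\sum_{j<N}\pi_j(z)L^j$, where $\pi_j$ is monic of degree $N-1-j$ and depends only on $a$. It therefore suffices to show that the coefficients $L_{jk}$ of $\lambda^k$ in $L^j$, for $0\le k\le j<N$, are independent.

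Suppose that $\sum c_{jk}L_{jk}=0$, and set
$$
c_j(\lambda)=\sum_{k=0}^jc_{jk}\lambda^{-k},\qquad Y=\sum_{j<N}c_jL^j .
$$
The Laurent polynomial $Y$ has no constant term. Write $Y=Y_++Y_-$ for its parts with positive and negative powers. We have $[L,Y_+]+[L,Y_-]=0$. The first commutator contains only positive powers and the second only nonpositive ones, so $[L,Y_+]=0$.

For every $\lambda\in\mathbb C$, the matrix $L(\lambda)$ has distinct eigenvalues, so $I,L,\dots,L^{N-1}$ form a basis of its commutant. Hence $Y_+=\sum_{j<N} h_jL^j$ with unique $h_j(\lambda)$. By Cramer's rule the $h_j$ are rational without finite poles, that is, polynomials. Also $h_j(0)=0$, since $Y_+(0)=0$. Now
$$
Y_-=\sum_{j<N}\lambda^j(c_j-h_j)\,(L/\lambda)^j\to0\quad\text{as }\lambda\to\infty .
$$
By (3), $F$ is nilpotent of rank $N-1$, so the limits $F^j$ of $(L/\lambda)^j$, $j<N$, are independent. Thus each polynomial $\lambda^j(c_j-h_j)$ tends to zero, and $c_j=h_j$. Since $h_j$ has only positive powers and $c_j$ has none, all $c_{jk}$ vanish. $\square$

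**Proof of Theorem 4.** We may assume that $B$ has $r$ columns. For $r=1$, general position is controllability, and the claim is ordinary pole placement. Let $r\ge2$.

*Step 1: a local condition suffices.* Suppose that $\chi_{K_0}=a$ and that the derivative of $K\mapsto\chi_K$ at $K_0$ has rank
$$
D:=\dim\mathcal P_r(a)=nr-r(r-1)/2 .
$$
Then the image of this map contains a neighbourhood of $a$. Given $\chi\in\mathcal P_r(a)$, we can therefore solve $\chi_K(z,\lambda)=\chi(z,\varepsilon\lambda)$ for small $\varepsilon>0$. The gain $K/\varepsilon$ realizes $\chi$.

*Step 2: a bound on the rank.* Let $a=a_1a_2$ with real monic factors and $\deg a_1=N$. Choose real coordinates in which
$$
A=\begin{bmatrix}A_1&0\\0&A_2\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},
$$
where $A_i$ has characteristic polynomial $a_i$. Take $K_0=[K_1\ \ 0]$, and suppose that $A_1$ and $F=B_1K_1$ satisfy (3) for $a_1$. Let $\mathcal L$ be the corresponding map of Lemma 6, and let $\varrho$ be the rank of $H_1\mapsto\mathcal L(B_1H_1)$.

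We have $\chi_{K_0}=a$. So $\Phi(z)=K_1(zI-A_1)^{-1}B_1$ satisfies $\det(I-\lambda\Phi(z))=1$ and is nilpotent. Assume further:

$(\ast)$ For every root $\zeta$ of $a_2$, with left eigenvector $y$ of $A$, the kernel of $\Phi(\zeta)$ is a line on which $y^\top B$ does not vanish.

We claim that the derivative at $K_0$ then has rank at least
$$
(n-N)r+\varrho. \tag{4}
$$
Complexification does not change this rank. In a direction $[H_1\ \ 0]$, the derivative is $-\lambda a_2(z)\mathcal L(B_1H_1)$. These directions give a $\varrho$-dimensional space of polynomials vanishing at all roots of $a_2$.

In a direction $hy^\top$, with $h\in\mathbb C^r$ and $\zeta,y$ as in $(\ast)$, the derivative is
$$
-\frac{a(z)}{z-\zeta}\sum_{j=0}^{r-1}\lambda^{j+1}\,y^\top B\,\Phi(z)^jh .
$$
This vanishes at the other roots of $a_2$. By $(\ast)$, $\operatorname{im}\Phi(\zeta)^{r-1}=\ker\Phi(\zeta)$ and $y^\top B\Phi(\zeta)^{r-1}\ne0$. Hence the rows $y^\top B\Phi(\zeta)^j$, $j<r$, are independent, and the values at $z=\zeta$ fill an $r$-dimensional space. Summing over the roots of $a_2$ proves (4).

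*Step 3: proof of (a).* Choose $N\in\{r-1,r\}$ odd if $A$ has a real eigenvalue, and divisible by 4 otherwise. Then $a$ has a real factor $a_1$ of degree $N$. Real matrices with the same distinct eigenvalues are similar over $\mathbb R$. So Lemma 5 gives $F$ such that $A_1,F$ satisfy (3). Let $g$ span $\ker F$.

By general position $B_1$ has full row rank, so $\varrho=N(N+1)/2$. For both values of $N$, (4) then equals $D$. It remains to choose $K_1$ satisfying $(\ast)$.

If $N=r-1$, let $b$ span $\ker B_1$, and take $K_1=B_1^\dagger F+bg^\top$. Then $B_1K_1=F$ and $K_1$ is injective, so $\ker\Phi(\zeta)$ is spanned by $b$. General position gives $y^\top Bb\neq0$.

If $N=r$, replace $F$ by $ZFZ^{-1}$, where $Z$ is an invertible real polynomial in $A_1$. This preserves (3). With $K_1=B_1^{-1}ZFZ^{-1}$, the kernel of $\Phi(\zeta)$ is spanned by $B_1^{-1}(\zeta I-A_1)Zg$. So we need
$$
y^\top BB_1^{-1}(\zeta I-A_1)Zg\ne0
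$$
for each root $\zeta$ of $a_2$. By general position, all coordinates of $y^\top BB_1^{-1}$ in the left eigenbasis of $A_1$ are nonzero. The left side is therefore a nonzero linear function of $Z$, and almost every real polynomial $Z$ in $A_1$ meets all the requirements.

*Step 4: proof of (b).* By (a), we may assume that $A$ has no real eigenvalue. Then $n$ is even, and we can take $N=r+1$, a multiple of 4. For almost every $B_1$, the space $\ker B_1^\top$ is spanned by a vector $w$ with $(w^\top,A_1)$ observable. Observable single-output pairs with equal characteristic polynomials are similar. Hence Lemma 5 gives $F$ such that $A_1,F$ satisfy (3) and $w^\top F=0$. Thus $F=B_1K_1$ for some $K_1$, and $\ker K_1=\ker F$ is spanned by a vector $g$.

Since $B_1$ is injective, the nilpotent matrix $\Phi(\zeta)$ has a one-dimensional kernel. This kernel does not depend on $B_2$, so $(\ast)$ holds for almost every $B_2$.

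To bound $\varrho$, let $H$ satisfy $w^\top Hg=0$. Then $w^\top H$ lies in the row space of $F$. By observability, $w^\top H=w^\top ZF$ for some polynomial $Z$ in $A_1$. Therefore $w^\top(H-[Z,F])=0$, and $H-[Z,F]=B_1H_1$ for some $H_1$. Moreover $\mathcal L([Z,F])=0$, because $\lambda[Z,F]=[Z,A_1+\lambda F]$ and the adjugate commutes with $A_1+\lambda F$. So $\mathcal L(H)=\mathcal L(B_1H_1)$.

Such matrices $H$ form a hyperplane, whence $\varrho\ge N(N+1)/2-1$. With $N=r+1$, (4) is again at least $D$. The set of assignable $B$ is semialgebraic, hence measurable, and Fubini's theorem gives (b).

*Step 5: proof of (c).* Here $n$ is even and $a>0$ on $\mathbb R$. Suppose that $K$ realizes
$$
\chi=a(z)+\lambda^r(1+z^2)^{(n-r)/2}\in\mathcal P_r(a).
$$
For real $z$, the matrix $\Gamma(z)=\sqrt{1+z^2}\,K(zI-A)^{-1}B$ then has characteristic polynomial $s^r+(1+z^2)^{n/2}/a(z)$. Including its limits at $\pm\infty$, we get a path from $-KB$ to $KB$ through matrices without real eigenvalues.

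For such a matrix $\Gamma$, let $J(\Gamma)$ act as $\mathrm i$ on the spectral subspace of the upper half-plane and as $-\mathrm i$ on that of the lower. Then $J$ is real and continuous in $\Gamma$, with $J^2=-I$ and $J(-\Gamma)=-J(\Gamma)$. Bases of the form $(v_1,Jv_1,\dots,v_{r/2},Jv_{r/2})$ define an orientation of $\mathbb R^r$, which is constant along the path. But replacing $J$ by $-J$ multiplies this orientation by $(-1)^{r/2}=-1$, a contradiction. $\square$

The synchronization degree can be evaluated in several cases.

**Proposition 7.**

*(a) If $\Lambda$ has $\ell$ elements, then $d_\Lambda(A)\le\ell$ or $d_\Lambda(A)=\infty$. Which case occurs depends only on $\Lambda$, $n$ and $\operatorname{tr}A,\dots,\operatorname{tr}A^{\ell-1}$.*

*(b) If $\Lambda$ has two elements, then $d_\Lambda(A)\le2$ if and only if $\delta\,|\operatorname{tr}A|<n$, where $\delta=\min_{\tau\in\mathbb R}\max_{\lambda\in\Lambda}|1+\tau\lambda|$.*

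*(c) Let $\Lambda=\{\lambda:|\lambda-c|\le c/\theta\}$ with $c>0$ and $\theta>1$, and let $r\geq1$. Then $d_\Lambda(A)\le r$ if and only if $\rho(A)<\theta$ and $M(A)<\theta^r$.*

In (b), $\delta=(\lambda_2-\lambda_1)/(\lambda_2+\lambda_1)$ for $0<\lambda_1<\lambda_2$, and $\delta=|\operatorname{Im}\lambda|/|\lambda|$ for $\Lambda=\{\lambda,\bar\lambda\}$.

**Proof.** (a) Let $\chi\in\mathcal P_n(a)$ be Schur on $\Lambda$. Let $\tilde a$ be real and monic of degree $n$, with the same coefficients of $z^{n-j}$ as $a$ for $j<\ell$. For $j\ge\ell$, replace $\chi_j$ by the polynomial of degree at most $\ell$ that agrees with $\chi_j$ on $\Lambda$ and with the corresponding coefficient of $\tilde a$ at $0$. It is real by conjugate symmetry. The result lies in $\mathcal P_\ell(\tilde a)$ and is Schur on $\Lambda$. Taking $\tilde a=a$ proves the first claim, and Newton's identities give the second.

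(b) The sum of the roots of $\chi(\cdot,\lambda)$ has the form $t(\lambda)=\operatorname{tr}A+\tau\lambda$, and must have modulus below $n$ on $\Lambda$. Such a real $\tau$ exists exactly when $\delta|\operatorname{tr}A|<n$. Given one, $(z-t(\lambda)/n)^n$ is Schur on $\Lambda$, and the construction in (a) moves it into $\mathcal P_2(a)$.

(c) Order the eigenvalues of $A$ by decreasing modulus. The two inequalities are equivalent to
$$
|\zeta_1\cdots\zeta_j|<\theta^{\min\{j,r\}},\qquad j=1,\dots,n. \tag{5}
$$

Let $\chi\in\mathcal P_r(a)$ be Schur on $\Lambda$. By compactness, its roots there have modulus at most some $\nu<1$. Fix $j$, and let $s_k(\lambda)$ be the sum of the $k$th powers of all products of $j$ roots of $\chi(\cdot,\lambda)$. This is a polynomial in $\lambda$.

As $\lambda\to\infty$, each root is $O(|\lambda|)$. Each product of roots is also $O(|\lambda|^r)$, since by Landau's inequality it is bounded by the Euclidean norm of the coefficient vector. Hence $\deg s_k\le q:=k\min\{j,r\}$. The maximum principle for $s_k(\lambda)/(\lambda-c)^q$ outside $\Lambda$ gives
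$$
|s_k(0)|\le\tbinom nj\nu^{jk}\theta^{q}.
$$
Since $\limsup_k|s_k(0)|^{1/k}=|\zeta_1\cdots\zeta_j|$, (5) follows.

For the converse we may assume $r\le n$. We use the theorem of Horn (1954), in the real form of Li and Mathias (2001): if $\sigma_1\ge\dots\ge\sigma_n\ge0$ and $|\zeta_1\cdots\zeta_j|\le\sigma_1\cdots\sigma_j$ for all $j$, with equality for $j=n$, then some real matrix $A'$ has the conjugation-symmetric list $\zeta_i$ as eigenvalues and the $\sigma_i$ as singular values.

Take $\sigma_i=\nu\theta$ for $i\le r$ and $\sigma_i=\nu$ otherwise. By (5), the inequalities hold for $\nu<1$ close to one. Decrease $\sigma_n$ to obtain equality for $j=n$. Let $A'_r$ consist of the first $r$ terms of a singular value decomposition of $A'$. Then $\|A'-(\lambda/c)A'_r\|\le\nu$ on $\Lambda$, and the characteristic polynomial of this pencil lies in $\mathcal P_r(a)$. $\square$

## 3. Data-driven synchronization

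Let an unknown system $x(k+1)=A_{\rm true}x(k)+B_{\rm true}u(k)$ generate the data
$$
U_-=[u(0)\ \cdots\ u(T-1)],\quad X_-=[x(0)\ \cdots\ x(T-1)],\quad X_+=[x(1)\ \cdots\ x(T)].
$$
The models explaining them form the set $\Sigma=\{(A,B):X_+=AX_-+BU_-\}$. We use the notion of Li and Camlibel (2025), now for any $\Lambda$ satisfying Assumption 1.

**Definition 8.** The data are *informative* for synchronizability if one gain $K$ satisfies (1) for every $(A,B)\in\Sigma$.

Our conditions involve the quantities
$$
[\hat A\ \ \hat B]=X_+\begin{bmatrix}X_-\\U_-\end{bmatrix}^\dagger,\qquad r=\operatorname{rank}\hat B,\qquad d=d_\Lambda(\hat A).
$$
We say that the data are in *general position* if $(\hat A,\hat B)$ is.

**Theorem 9.** *Informative data satisfy*

*(a) $\operatorname{rank}\begin{bmatrix}X_-\\U_-\end{bmatrix}=n+\operatorname{rank}U_-$,*

*(b) $r\ge d$.*

*Conversely, let the data be in general position. Suppose that $\hat A$ has a real eigenvalue, or that some integer in $[d,r]$ is congruent to $0$ or $1$ modulo $4$, as is the case when $r\ge d+2$. Then (a) and (b) imply that the data are informative. Moreover, for every $\chi\in\mathcal P_d(\det(zI-\hat A))$ there is then one gain $K$ such that*
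$$
\det(zI-A-\lambda BK)=\chi(z,\lambda)\quad\text{for all }(A,B)\in\Sigma .
$$

The link with Section 2 is the next lemma, which holds for all data. Its perturbation argument is a variant of those in van Waarde et al. (2020) and Li and Camlibel (2025, Lemma 7). Write $\Pi=U_-U_-^\dagger$.

**Lemma 10.** *The data are informative if and only if (a) holds and $(\hat A,\hat B)$ is synchronizable. Under (a), every $(A,B)\in\Sigma$ satisfies $A=\hat A$ and $B\Pi=\hat B$.*

**Proof.** Condition (a) says that the stacked data matrix has image $\mathbb R^n\times\operatorname{im}U_-$. The orthogonal projection onto this image is $\operatorname{diag}(I,\Pi)$, which gives the last claim. If in addition $K$ satisfies (1) for $(\hat A,\hat B)$, then $\Pi K$ satisfies it on all of $\Sigma$.

Conversely, let $K$ satisfy (1) on $\Sigma$. This set contains $(\hat A,\hat B)$, so that pair is synchronizable. Let real vectors $\xi,\eta$ satisfy $\xi^\top X_-+\eta^\top U_-=0$. Then $(\hat A+v\xi^\top,\hat B+v\eta^\top)\in\Sigma$ for all $v\in\mathbb R^n$. For $\lambda\in\Lambda$, the closed-loop trace
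$$
\operatorname{tr}(\hat A+\lambda\hat BK)+(\xi^\top+\lambda\eta^\top K)v
$$
has modulus below $n$ for every $v$. Hence $\xi^\top+\lambda\eta^\top K=0$. Using two different values of $\lambda$ gives $\xi=0$, which proves (a). $\square$

**Proof of Theorem 9.** Necessity follows from Lemma 10 and (2). For sufficiency, $K=0$ works if $d=0$, so let $d\geq1$.

Take $s=r$ if $\hat A$ has a real eigenvalue, and otherwise take $s\in[d,r]$ with $s\equiv0$ or $1\pmod 4$. Any $s$ rows $y_i^\top\hat B$ belonging to different eigenvalues are independent. So for almost every $V\in\mathbb R^{m\times s}$, the pair $(\hat A,\hat BV)$ is in general position and $\operatorname{rank}\hat BV=s$.

By Theorem 4(a), any $\chi$ as in the statement is realized for this pair by a gain $K'$. By Lemma 10, $K=\Pi VK'$ realizes it on all of $\Sigma$. Choosing $\chi$ as in Definition 2 proves informativity. $\square$

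Combining Theorem 9 with Proposition 7 yields tests that involve no search.

**Corollary 11.** *Let the data be in general position, and let $\hat A$ have a real eigenvalue.*

*(i) Suppose that $\Lambda$ has two elements and $r\ge2$. The data are informative if and only if (a) holds and $\delta|\operatorname{tr}\hat A|<n$.*

*(ii) Suppose that $\Lambda$ is the disc of Proposition 7(c) and $r\ge1$. The data are informative if and only if (a) holds, $\rho(\hat A)<\theta$ and $M(\hat A)<\theta^r$.*

Part (i) covers the Laplacians of stars with $p\ge3$ and of connected, non-complete strongly regular graphs. Part (ii) concerns one gain for all topologies, directed or not, whose disagreement eigenvalues lie in the disc. Neither part imposes a common Lyapunov function.

We turn to the length of the experiment. Consider the input
$$
u(0)=e_1,\qquad u(1)=\dots=u(n)=0,\qquad u(n+j-1)=e_j\quad(2\le j\le m), \tag{6}
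$$
which depends on neither the system matrices nor the network.

**Theorem 12.** *Suppose that $A_{\rm true}$ is not Schur, and write $d=d_\Lambda(A_{\rm true})$.*

*(a) Whatever the input, the initial state and $B_{\rm true}$, informative data have $T\ge n+d$.*

*(b) Let $A_{\rm true}$ have distinct eigenvalues, and fix $x(0)$. For almost every $B_{\rm true}$, the following holds for every $\Lambda$ for which the true system is synchronizable. If $A_{\rm true}$ has a real eigenvalue or $d\not\equiv2\pmod4$, then (6) gives informative data at $T=n+d$. Otherwise it does so at $T=n+d$ or $T=n+d+1$.*

**Proof.** (a) By Lemma 10, $\hat A=A_{\rm true}$ and $r\le\operatorname{rank}U_-$. Theorem 9 gives $T\ge n+\operatorname{rank}U_-\ge n+d$.

(b) Let $B_j$ consist of the first $j$ columns of $B_{\rm true}$, and put $\bar r=\min\{n,m\}$. Call $j$ *exceptional* if $j\equiv2\pmod4$ and $A_{\rm true}$ has no real eigenvalue. Outside a null set of matrices $B_{\rm true}$, which does not depend on $\Lambda$:

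- the vector $x(1)=A_{\rm true}x(0)+B_1$ is cyclic for $A_{\rm true}$;
- $\operatorname{rank}B_j=j$ for all $j\le\bar r$;
- $(A_{\rm true},B_j)$ is assignable for all non-exceptional $j\le\bar r$, by Theorem 4.

The samples at times $1,\dots,n$ span $\mathbb R^n\times\{0\}$. So at $T=n+j$ with $j\geq1$, condition (a) of Theorem 9 holds and $\operatorname{im}\hat B=\operatorname{im}B_j$. By Lemma 10, these data are informative exactly when $(A_{\rm true},B_j)$ is synchronizable.

We have $1\le d\le\bar r$, by (2) and because $A_{\rm true}$ is not Schur. If $d$ is not exceptional, $j=d$ works. If $d=\bar r$, then $j=d$ works because $\operatorname{im}B_d=\operatorname{im}B_{\rm true}$. In the remaining case, $j=d+1\le\bar r$ is not exceptional and works. $\square$

In the setting of (b), a network with $\ell$ distinct disagreement eigenvalues therefore needs at most $n+\ell+1$ samples, however large $m$ is. For the disc, if $A_{\rm true}$ has a real eigenvalue, the minimum is exactly
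$$
T=n+1+\left\lfloor\frac{\log M(A_{\rm true})}{\log\theta}\right\rfloor .
$$
By contrast, an input with $\operatorname{rank}U_-=\min\{T,m\}$, such as Gaussian white noise, cannot satisfy Theorem 9(a) before $T=n+m$.

## 4. Illustrative examples

**A shortest experiment.** Let $C$ be the Laplacian of the path on three nodes, so $\Lambda=\{1,3\}$. Take $n=3$, $m=10$ and $A_{\rm true}=\operatorname{diag}(-3,0,3)$. Let the first two columns of $B_{\rm true}$ be $(1,1,1)^\top$ and $(-1,0,1)^\top$, and let the others be arbitrary. From $x(0)=0$, the input (6) produces:

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $x_1(k)$ | 0 | 1 | −3 | 9 | −27 | 80 |
| $x_2(k)$ | 0 | 1 | 0 | 0 | 0 | 0 |
| $x_3(k)$ | 0 | 1 | 3 | 9 | 27 | 82 |
| $u(k)$ | $e_1$ | 0 | 0 | 0 | $e_2$ | |

These data satisfy Theorem 9(a) and are in general position, with $r=2$ and $\operatorname{tr}\hat A=0$. They are informative by Corollary 11(i). Indeed, let the first two rows of $K$ be $[1\ \ 0\ \ {-1}]$ and $[-1\ \ \tfrac12\ \ {-1}]$, and let the others vanish. For all $(A,B)\in\Sigma$,
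$$
A+\lambda BK=\begin{bmatrix}2\lambda-3&-\lambda/2&0\\ \lambda&0&-\lambda\\0&\lambda/2&3-2\lambda\end{bmatrix},\qquad
\chi_K=z^3-3(\lambda-1)(\lambda-3)z .
$$
The network thus synchronizes in finite time.

No four samples suffice. If $d\le1$, then $z^3-9z=(3q_1-q_3)/2$ for monic Schur cubics $q_1,q_3$. Their coefficients of $z$ have modulus below 3, which would give $9<6$. So five samples are optimal, whereas identification needs thirteen.

No design with a common quadratic Lyapunov function can handle this example, including the Riccati design of Li and Camlibel (2025). In the associated norm, $2A=3(A+BK)-(A+3BK)$ would give $\rho(A)<2$.

**The exceptional case occurs.** Let $C$ be the Laplacian of the directed 3-cycle, so $\Lambda=\{(3\pm\mathrm i\sqrt3)/2\}$ and $\delta=1/2$. Let the data identify $A=2J$ and $B=I_2$, where $J$ is the rotation by $\pi/2$. They are in general position. Since $\operatorname{tr}A=0$, they satisfy both conditions of Theorem 9.

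Any gain can be written as $K=\kappa I+\eta J+S$, with $S$ symmetric and traceless. Then $SJ=-JS$ and $S^2=s^2I$ for some real $s$. The eigenvalues of $A+\lambda K$ are $\lambda\kappa\pm\omega$, where
$$
|\omega|^2=|2+\lambda(\eta-s)|\,|2+\lambda(\eta+s)|\ge(2\delta)^2=1 .
$$
They cannot both lie in the open unit disc, so the data are not informative. General position alone is therefore not enough for the converse in Theorem 9.

## 5. Conclusion

With at least two distinct disagreement eigenvalues, informative noiseless data must determine the state matrix and reveal $d_\Lambda(A)$ directions of actuation. For data in general position whose state matrix has a real eigenvalue, nothing more is needed. For almost every synchronizable system with a non-Schur state matrix, one fixed input is within one sample of the shortest informative experiment.

We give no efficient method for computing $d_\Lambda(A)$ for an arbitrary spectrum, and we do not claim that the extra sample in Theorem 12 is unavoidable. The gains from Theorem 4 may also be large, so an extension to noisy data will need quantitative bounds on them.
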